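\documentclass{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\allowdisplaybreaks
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Move}{\operatorname{Move}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{The Price of a Prescribed Proximal Step Size\\ in Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite sums of $n$ strongly convex-concave functions whose proximal operators are available at only one step size $\gamma$. Point SAGA uses exactly this oracle, but its best guarantee needs a tuned $\gamma$. We ask whether another algorithm can make up for a badly chosen step. Let $\kappa=L/\mu$ be the condition number and let $\chi=(1+\gamma L)/(1+\gamma\mu)$. For ill-conditioned saddle point problems, the optimal number of calls over all randomized algorithms is $\Theta(\chi\kappa\sqrt n\log(1/\epsilon))$. Very long steps therefore square the condition number. For minimization the price is only additive, and the optimal number at high accuracy is $\Theta((n\sqrt\chi+\sqrt{n\kappa})\log(1/\epsilon))$. In the non-smooth case, the $1/K$ rate of Point SAGA is the best that its oracle allows for saddle point problems, while the same oracle allows the rate $1/K^2$ for minimization.
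\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\begin{align}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ \frac1n\sum_{i=1}^n f_i(x,y),\label{prob}
\end{align}
in which every $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. The goal is to approximate the saddle point $z^*=(x^*,y^*)$ in Euclidean distance. Convex minimization is the case $d_y=0$.

Point SAGA, introduced by Defazio~\cite{defazio} for minimization, evaluates the proximal operator of one random component per iteration, always with the same step size $\gamma$. Luo, Chen, Li, Xie and Zhang~\cite{luo} extended it to~\eqref{prob}. For $L$-smooth components and a tuned $\gamma$, they obtain the complexity $O((n+\kappa\sqrt n)\log(1/\epsilon))$, where $\kappa=L/\mu$. Without smoothness they obtain squared error $O(1/K)$ after $K$ calls. Their key inequality has the factor $1+\mu/(L^2\gamma)$ where Defazio's has $1+1/(L\gamma)$, so their guarantee deteriorates much faster when $\gamma$ is too large.

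\emph{Does this sensitivity to $\gamma$ belong to the algorithm, or to the oracle?} The answer matters when the step size cannot be changed cheaply, for example when each proximal operator is a cached matrix factorization~\cite{boyd} or a black box supplied by another agent~\cite{buzzard}. The known lower bounds for proximal oracles~\cite{ws,han} do not address it, because they let the algorithm choose its step sizes and query gradients.

We answer the question with new algorithms and matching lower bounds. The answer depends on the condition number of the proximal subproblem,
\begin{align*}
\chi=\chi(\gamma)=\frac{1+\gamma L}{1+\gamma\mu}\in[1,\kappa].
\end{align*}
For saddle point problems, short steps cost nothing, but long steps \emph{multiply} the optimal complexity by $\chi$. As $\gamma\to\infty$, each call solves a linearly perturbed component game exactly. Yet for fixed $n\ge4$, every algorithm then needs order $\kappa^2$ calls, whereas order $\kappa$ gradients suffice. For minimization, we show that one call at any step size can stand in for one call at any other, and the price is only the \emph{additive} term $n\sqrt\chi$. Without smoothness, the two problem classes differ in the exponent of the rate.

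Section~\ref{sec:pre} fixes the oracle model. Section~\ref{sec:method} gives the algorithm for saddle point problems and compares it with earlier work. Section~\ref{sec:conv} states its rate and the matching lower bound. Section~\ref{sec:ext} treats minimization and the non-smooth case, and Section~\ref{sec:end} concludes. The proofs are in the appendix.

\section{Notation and Preliminaries}\label{sec:pre}

Write $z=(x,y)$ and $g_i(z)=(\nabla_xf_i(z),-\nabla_yf_i(z))$. For non-smooth components, $g_i$ is the corresponding set-valued subgradient operator. Fix $g_i^*\in g_i(z^*)$ with $\sum_ig_i^*=0$. A bar denotes an average over $i$. The proximal operator is
\begin{align*}
J_i^\gamma(p)=\arg\min_x\max_y\ f_i(x,y)+\frac{1}{2\gamma}\|x-p_x\|^2-\frac1{2\gamma}\|y-p_y\|^2 .
\end{align*}
A call $w=J_i^\gamma(p)$ also gives $v=(p-w)/\gamma\in g_i(w)$. We call such a pair $(w,v)$ a \emph{graph point} of $g_i$.

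\begin{asm}\label{a:sc}
Every $f_i$ is finite, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with $\mu>0$.
\end{asm}

\begin{asm}\label{a:sm}
Every $f_i$ is differentiable and every $g_i$ is $L$-Lipschitz, with $L>\mu$.
\end{asm}

An algorithm receives the problem constants, a point $z^0$, and vectors $g_i^0\in g_i(z^0)$, which form the initial table of Point SAGA. Afterwards it learns about the components only through proximal calls. It may be randomized, and it may choose indices, query points and its output by any measurable rule. A \emph{$\gamma$-algorithm} makes all its calls with step size $\gamma$. It has \emph{budget} $K$ if it makes at most $K$ calls in expectation on every problem of the class considered.

Point SAGA starts from the table $h_i=g_i^0$. In each iteration it draws $j$ uniformly and sets
\begin{align}
p=z^k+\gamma(h_j-\bar h),\qquad z^{k+1}=J_j^\gamma(p),\qquad h_j\leftarrow(p-z^{k+1})/\gamma.\label{psaga}
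\end{align}
We need two facts from its analysis. A superscript $+$ marks a value after one iteration.

\begin{lem}[{\cite[Lemmas 1 and 2]{luo}}]\label{l:mono}
Under Assumption~\ref{a:sc}, graph points of $g_i$ satisfy $\ip{v-v'}{w-w'}\ge\mu\|w-w'\|^2$. Consequently
$\ip{J_i^\gamma(p)-J_i^\gamma(p')}{p-p'}\ge(1+\gamma\mu)\|J_i^\gamma(p)-J_i^\gamma(p')\|^2$.
\end{lem}

\begin{lem}[one step]\label{l:step}
Let $X=\|z-z^*\|^2$ and $H=\sum_i\|h_i-g_i^*\|^2$. Draw $j$ uniformly, and replace $(z,h_j)$ by any pair with $z^++\eta h_j^+=z+\eta(h_j-\bar h)$. Then
\begin{align*}
\E\left[X^++\eta^2H^++2\eta\ip{h_j^+-g_j^*}{z^+-z^*}\right]\le X+\eta^2H .
\end{align*}
\end{lem}

\section{Methodology}\label{sec:method}

We first describe a $\gamma$-algorithm for smooth saddle point problems, and then place our results among the known ones.

\subsection{A method for a prescribed step size}

The oracle returns graph points, but it does not let us choose where they lie. The following routine steers a known graph point $(w,v)$ of $g_i$ toward a target $u$. Put $p^0=w+\gamma v$ and $m=\lceil4\chi\rceil$, and run the Halpern iteration
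\begin{align}
p^{t+1}=\frac{1}{t+2}\,p^0+\frac{t+1}{t+2}\Big(p^t-2(1+\gamma\mu)\big(J_i^\gamma(p^t)-u\big)\Big),\qquad 0\le t<m.\label{halpern}
\end{align}
Let $\Move_i(u,w,v)$ be the graph point returned by the call at $p^m$. Since $J_i^\gamma(p^0)=w$, the routine makes $m$ calls.

Repeated moves converge geometrically to $(u,g_i(u))$. Stopping after a random number of moves gives an unbiased estimate of $g_i(u)$ at expected cost $O(\chi)$, with no logarithmic overhead. Algorithm~\ref{alg:1} uses this estimate in a variance reduced extragradient step.

\begin{algorithm}[ht]
\caption{Saddle point method with prescribed step size $\gamma$}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\phi_i=w_i=z^0$ and $v_i=g_i^0$ for all $i$; $\beta=1/(4n)$; $\eta=1/(12L\sqrt n)$
\FOR{$k=0,1,\dots$}
\STATE $u=(1-\beta)z^k+\beta\bar\phi-\eta\bar v$
\STATE Draw $j$ uniformly, and independently draw $S\ge1$ with $\Pr(S=s)=2^{-s}$
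\STATE $(w^{(0)},v^{(0)})=(w_j,v_j)$
\STATE $(w^{(s)},v^{(s)})=\Move_j(u,w^{(s-1)},v^{(s-1)})$ for $s=1,\dots,S$
\STATE $z^{k+1}=u-\eta\,2^S\big(v^{(S)}-v^{(S-1)}\big)$
\STATE $\phi_j\leftarrow z^k$ and $(w_j,v_j)\leftarrow(w^{(S)},v^{(S)})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Relation to other algorithms}

When gradients or freely chosen steps are available, the complexity $O((n+\kappa\sqrt n)\log(1/\epsilon))$ is attained by Point SAGA~\cite{luo} and by the variance reduced extragradient method of Alacaoglu and Malitsky~\cite{am}. Han, Xie and Zhang~\cite{han} prove a lower bound of this order for span-type algorithms under average smoothness. Woodworth and Srebro~\cite{ws} determine the complexity of minimization. None of these bounds involves a prescribed $\gamma$. The outer loop of Algorithm~\ref{alg:1} is a table version of~\cite{am}. Its inner loop restarts Halpern's iteration, as in~\cite{diakonikolas}, and removes the bias by the device of Rhee and Glynn~\cite{rg}.

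Earlier work on untuned step sizes concerns particular algorithms. Ryu et al.~\cite{ryu} compute tight contraction factors of Douglas--Rachford splitting for each step size. Closest to our question, Zhang and White~\cite{zw} show that ADMM accelerated by GMRES solves equality-constrained convex quadratic problems in $O(\kappa^{2/3}\log(1/\epsilon))$ iterations for every penalty parameter. In our finite-sum setting, Theorem~\ref{t:min} gives the optimal exponent $1/2$ for every $\gamma$ and for general convex components. Theorem~\ref{t:low} shows that such insensitivity is impossible for convex-concave components.

For non-smooth minimization, Condat, Gasanov and Richt\'arik~\cite{smpm} accelerate Point SAGA to $O(1/K^2)$ by letting its step size tend to zero, in the manner of Chambolle and Pock~\cite{cp}. We show that vanishing steps are unnecessary for minimization and unavoidable for saddle point problems.

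Table~\ref{tab} collects the results. Its first column is read off from the Lyapunov inequalities in~\cite{defazio,luo}.

\begin{table}[ht]
\centering\small
\caption{The smooth rows give the number of calls per factor $\log(1/\epsilon)$. The non-smooth rows give the squared error after $K$ calls. We prove matching lower bounds for the starred entries, assuming $\kappa\ge\sqrt n$ in the first row and $\kappa\ge n$ in the second.}\label{tab}
\vskip0.2cm
\begin{tabular}{lccc}
\toprule
Problem & Point SAGA at step $\gamma$ & Free step sizes & Step $\gamma$, this paper\\
\midrule
Smooth saddle point & $n+\frac1{\gamma\mu}+n\gamma L\kappa$ & $n+\kappa\sqrt n$ & $\chi(n+\kappa\sqrt n)\ {}^\star$\\[3pt]
Smooth minimization & $n+\frac1{\gamma\mu}+n\gamma L$ & $n+\sqrt{n\kappa}$ & $n\sqrt\chi+\sqrt{n\kappa}\ {}^\star$\\[3pt]
Non-smooth saddle point & $1/K$ & $1/K^2$ & $1/K\ {}^\star$\\[3pt]
Non-smooth minimization & $1/K$ & $1/K^2$ & $1/K^2$\\
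\bottomrule
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{sec:conv}

The analysis of Algorithm~\ref{alg:1} starts from the contraction achieved by one move.

\begin{lem}\label{l:move}
Under Assumptions~\ref{a:sc} and~\ref{a:sm}, the graph point $(w',v')=\Move_i(u,w,v)$ satisfies $\|w'-u\|\le\frac14\|w-u\|$.
\end{lem}

\begin{thm}\label{t:up}
Let Assumptions~\ref{a:sc} and~\ref{a:sm} hold, and let $\gamma>0$ be arbitrary. Each iteration of Algorithm~\ref{alg:1} makes at most $10\chi$ calls in expectation, and
\begin{align*}
\E\|z^k-z^*\|^2\le\frac54\left(1-\frac1{8n+15\kappa\sqrt n}\right)^k\|z^0-z^*\|^2 .
\end{align*}
\end{thm}

One might hope to spread the cost of steering over many iterations. Our main result shows that the factor $\chi$ has to be paid in full.

\begin{thm}\label{t:low}
Let $n\ge4$, $L>\mu>0$, $\gamma>0$ and $K\ge1$. For every $\gamma$-algorithm with budget $K$, there is a quadratic problem satisfying Assumptions~\ref{a:sc} and~\ref{a:sm}, with $z^0\neq z^*$, on which its output $\hat z$ obeys
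\begin{align*}
\E\|\hat z-z^*\|^2\ge\frac1{32}\left(1+\frac{9\sqrt n}{\kappa-1}\right)^{-2\lceil500K/(n\chi)\rceil}\|z^0-z^*\|^2 .
\end{align*}
\end{thm}

The construction uses a skew-symmetric matrix that couples distant coordinates strongly, although its resolvent at step $\gamma$ couples only neighbors. About $\chi$ calls are needed to cross it. We place one copy on every edge of a tree of degree about $n/2$. Advancing one level along most branches then takes about $n\chi$ calls, and the solution is spread over about $\kappa/\sqrt n$ levels.

If $\kappa\ge\sqrt n\ge2$, the base in Theorem~\ref{t:low} is at most $\min\{19,\exp(18\sqrt n/\kappa)\}$. The relative error is then at least $\exp(-18000K/(\chi\kappa\sqrt n))/11552$. Together with Theorem~\ref{t:up}, this gives the complexity.

\begin{cor}\label{c:main}
Let $n\ge4$, $\kappa\ge\sqrt n$ and $\epsilon\le10^{-5}$. For every $\gamma>0$, the smallest budget with which a $\gamma$-algorithm can guarantee $\E\|\hat z-z^*\|^2\le\epsilon\|z^0-z^*\|^2$ is
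\begin{align*}
\Theta\left(\frac{1+\gamma L}{1+\gamma\mu}\,\kappa\sqrt n\,\log\frac1\epsilon\right).
\end{align*}
\end{cor}

Thus all steps $\gamma\le1/L$ are equally good up to a constant factor, and all steps $\gamma\ge1/\mu$ require $\Theta(\kappa^2\sqrt n\log(1/\epsilon))$ calls.

\section{Extensions}\label{sec:ext}

We now show that minimization escapes the multiplicative penalty. We then remove the smoothness assumption from both problem classes.

\subsection{Convex minimization}

Let $d_y=0$ and $\delta=1/(L-\mu)$. For non-smooth components we take $L=\infty$ and $\delta=0$. By the duality between smoothness and strong convexity, there is a closed convex function $\psi_i$ with conjugate
\begin{align*}
\psi_i^*=\left(f_i-\tfrac\mu2\|\cdot\|^2\right)^*-\tfrac\delta2\|\cdot\|^2 .
\end{align*}
Define the linear bijection $\Psi(w,v)=(a,s)$ by $s=v-\mu w$ and $a=w-\delta s$. It maps the graph of $\partial f_i$ onto the graph of $\partial\psi_i$. For every $\eta>0$,
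\begin{align}
w+\eta v=(1+\eta\mu)\big(a+\lambda(\eta)s\big),\qquad\text{where}\quad\lambda(\eta)=\delta+\frac\eta{1+\eta\mu}.\label{lam}
\end{align}
Hence one call to $J_i^\gamma$ at $(1+\gamma\mu)c$ yields the pair $\mathcal O_i(c)=(a,s)$ with $s\in\partial\psi_i(a)$ and $a+\lambda(\gamma)s=c$.

Algorithm~\ref{alg:2} runs Point SAGA with \emph{virtual} step sizes $\eta_k$, while every actual call uses $\gamma$. It lengthens the step by extrapolating $a$, and shortens it by extrapolating $s$. The first operation is the averaging behind accelerated methods~\cite{guler}, applied to each component separately as in Lan and Zhou~\cite{lz}. The second is its conjugate. For $\eta_k=\gamma$ the algorithm reduces to~\eqref{psaga}.

\begin{algorithm}[ht]
\caption{Point SAGA with virtual step sizes $\eta_k$}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $h_i=g_i^0$ and $(a_i,s_i)=\Psi(x^0,g_i^0)$ for all $i$
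\FOR{$k=0,1,\dots$}
\STATE Draw $j$ uniformly, and set $c=\big(x^k+\eta_k(h_j-\bar h)\big)/(1+\eta_k\mu)$
\STATE $\theta=\min\{\lambda(\gamma)/\lambda(\eta_k),\ \lambda(\eta_k)/\lambda(\gamma)\}$
\IF{$\gamma<\eta_k$}
\STATE $(a,s)=\mathcal O_j\big((1-\theta)a_j+\theta c\big)$ and $(\tilde a,\tilde s)=\big(a_j+(a-a_j)/\theta,\ s\big)$
\ELSE
\STATE $(a,s)=\mathcal O_j\big(c+(1-\theta)\lambda(\gamma)s_j\big)$ and $(\tilde a,\tilde s)=\big(a,\ s_j+(s-s_j)/\theta\big)$
\ENDIF
\STATE $(x^{k+1},h_j)\leftarrow\Psi^{-1}(\tilde a,\tilde s)$ and $(a_j,s_j)\leftarrow(a,s)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The pair $(x^{k+1},h_j^+)$ need not be a graph point, but it behaves like one up to a telescoping term. Let $(a_i^*,s_i^*)=\Psi(x^*,g_i^*)$, and define the nonnegative quantities
\begin{align*}
D_i=\begin{cases}\psi_i(a_i)-\psi_i(a_i^*)-\ip{s_i^*}{a_i-a_i^*}&\text{if }\gamma<\eta_k,\\[2pt]
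\psi_i^*(s_i)-\psi_i^*(s_i^*)-\ip{a_i^*}{s_i-s_i^*}&\text{otherwise.}\end{cases}
\end{align*}
Each schedule used below stays in one of the two cases for all $k$.

\begin{lem}[step size conversion]\label{l:conv}
Algorithm~\ref{alg:2} satisfies $x^{k+1}+\eta_kh_j^+=x^k+\eta_k(h_j-\bar h)$ and
\begin{align*}
\ip{h_j^+-g_j^*}{x^{k+1}-x^*}\ge\max\left\{\mu\|x^{k+1}-x^*\|^2,\ \frac{\|h_j^+-g_j^*\|^2}L\right\}+\frac{D_j^+-(1-\theta)D_j}\theta .
\end{align*}
\end{lem}

\begin{thm}\label{t:min}
Consider problems with $d_y=0$ under Assumptions~\ref{a:sc} and~\ref{a:sm}. Let $\gamma>0$ and $M=\max\{n\sqrt\chi,\sqrt{n\kappa}\}$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:2} with $\eta_k=M/(nL)$ makes one call per iteration, and
\[\E\|x^k-x^*\|^2\le8n\kappa\left(1-\frac1{2M}\right)^k\|x^0-x^*\|^2.\]
\item[(b)] Let $\kappa\ge n\ge4$. For every $\gamma$-algorithm with budget $K$, there is a problem with $x^0\neq x^*$ on which
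\[\E\|\hat x-x^*\|^2\ge c_1(n\kappa)^{-2}\exp(-c_2K/M)\,\|x^0-x^*\|^2,\]
where $c_1,c_2>0$ are absolute constants.
\end{enumerate}
\end{thm}

In particular, every step $\gamma\le1/(n\mu)$ allows the rate of tuned Point SAGA, since then $M=O(n+\sqrt{n\kappa})$.

\subsection{Non-smooth case}

We replace Assumption~\ref{a:sm} by the hypothesis of~\cite[Theorem 3]{luo}.

\begin{asm}\label{a:ns}
$\|z^0-z^*\|\le R$, and $\|g_i^0-g_i^*\|\le B$ for every $i$.
\end{asm}

Here we can treat variable step sizes as well. The attainable accuracy for saddle point problems is governed by the sum of $\mu+1/\gamma_t$ over all calls.

\begin{thm}\label{t:ns}
Consider saddle point problems under Assumptions~\ref{a:sc} and~\ref{a:ns}.
\begin{enumerate}
\item[(a)] Run~\eqref{psaga} with steps satisfying $\gamma_k\le1/\mu$ and $1/\gamma_{k+1}\le1/\gamma_k+\mu/3$. Let $\hat z$ be the average of the points $z^{k+1}$, $k<K$, with weights proportional to $1/\gamma_k$. With $\Lambda=\sum_{k<K}(\mu+1/\gamma_k)$,
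\[\E\|\hat z-z^*\|^2\le\frac{2(nB^2+R^2/\gamma_0^2)}{\mu\Lambda}.\]
\item[(b)] Let $n\ge2$ and $\Lambda\ge n^2\mu$. Take any algorithm whose step sizes, possibly chosen adaptively, satisfy $\E\sum_t(\mu+1/\gamma_t)\le\Lambda$ on every problem. There is a problem on which
\[\E\|\hat z-z^*\|^2\ge\frac1{112}\min\left\{R^2,\ \frac{nB^2}{96\mu\Lambda}\right\}.\]
\end{enumerate}
\end{thm}

Part (a) is a routine extension of~\cite{luo,smpm}, and part (b) is the new statement. Together they show that, once $\Lambda\ge\max\{n^2\mu,\,nB^2/(\mu R^2)\}$, Point SAGA is optimal up to a constant for \emph{every} schedule in (a) with $\gamma_0\ge R/(B\sqrt n)$. This covers the constant step $R/(B\sqrt n)$ of~\cite{luo} whenever it is at most $1/\mu$. Moreover, no algorithm whose steps are bounded away from zero can guarantee error $o(1/K)$. For minimization, a single step size is enough.

\begin{thm}\label{t:nsmin}
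Let $d_y=0$ and $\gamma\le1/\mu$, and let Assumptions~\ref{a:sc} and~\ref{a:ns} hold. Put $\nu=\frac13\min\{\gamma\mu,1/n\}$. Algorithm~\ref{alg:2} with $\delta=0$ and $\eta_k=\gamma/(1+\nu k)$ satisfies
\begin{align*}
\E\|x^K-x^*\|^2\le\frac{R^2+2n\gamma BR+n\gamma^2B^2}{(1+\nu K)^2}.
\end{align*}
\end{thm}

\section{Conclusion and Future Works}\label{sec:end}

A proximal step that is too long limits every algorithm for saddle point problems. It multiplies the smooth complexity by $\chi$, and it holds the non-smooth rate at $1/K$. For minimization, extrapolation reduces the first loss to an additive term and restores the rate $1/K^2$.

Three questions remain. For $2\le\kappa<\sqrt n$ and small $\epsilon$, Theorems~\ref{t:up} and~\ref{t:low} differ by a factor $O(\log n)$. Our hard problems have very large dimension, and low-dimensional problems may be easier. Finally, Theorem~\ref{t:low} concerns one exact step size. By analogy with Theorem~\ref{t:ns}, we expect that variable steps must satisfy $\sum_t1/\chi(\gamma_t)=\Omega(\kappa\sqrt n\log(1/\epsilon))$ when $\kappa\ge\sqrt n$, but we have not proved this.

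\appendix

\section{Proof of Lemma~\ref{l:step}}
\begin{proof}
The hypothesis gives
\[(z^+-z^*)+\eta(h_j^+-g_j^*)=(z-z^*)+\eta(h_j-g_j^*-\bar h).\]
The vector $h_j-g_j^*$ has mean $\bar h$, so the expected squared norm of the right side is at most $X+\eta^2H/n$. Expand the squared norm of the left side and use
\begin{align}
\E\|h_j^+-g_j^*\|^2=\E H^+-(1-1/n)H.\label{table}
\end{align}
This gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{l:move}}
\begin{proof}
By Lemma~\ref{l:mono}, the map $F(p)=p-2(1+\gamma\mu)(J_i^\gamma(p)-u)$ is non-expansive. It fixes $p^*=u+\gamma g_i(u)$, and $\|p^0-p^*\|\le(1+\gamma L)\|w-u\|$.

Lieder~\cite{lieder} proved the following. If $F$ is non-expansive and fixes $p^*$, then the iteration $p^{t+1}=\frac1{t+2}p^0+\frac{t+1}{t+2}F(p^t)$ satisfies $\|p^m-F(p^m)\|\le2\|p^0-p^*\|/(m+1)$. Applied to~\eqref{halpern}, this gives
\[\|w'-u\|=\frac{\|p^m-F(p^m)\|}{2(1+\gamma\mu)}\le\frac{\chi}{m+1}\|w-u\|\le\frac14\|w-u\|.\qedhere\]
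\end{proof}

\section{Proof of Theorem~\ref{t:up}}
\begin{proof}
Since $\E S=2$, an iteration makes $2\lceil4\chi\rceil\le10\chi$ calls in expectation. Condition on the state at the start of an iteration, and write $z=z^k$. Define
\begin{align*}
X&=\|z-z^*\|^2,&Y&=\frac1n\sum_i\|\phi_i-z^*\|^2,&W&=\frac1n\sum_i\|w_i-\phi_i\|^2,\\
U&=\|u-z^*\|^2,&P&=\frac1n\sum_i\|\phi_i-u\|^2,&Q&=\|z-u\|^2 .
\end{align*}
Note that $\E\|w_j-u\|^2\le2(P+W)$.

Let $d=2^S(v^{(S)}-v^{(S-1)})$. Lemma~\ref{l:move} gives $\|w^{(s)}-u\|\le4^{-s}\|w_j-u\|$. Hence $v^{(s)}\to g_j(u)$ and $\|v^{(s)}-v^{(s-1)}\|\le5\cdot4^{-s}L\|w_j-u\|$. It follows that $\E[d\mid j]=g_j(u)-v_j$, and so
\begin{align*}
\E[\bar v+d]=\frac1n\sum_ig_i(u),\qquad\E\|d\|^2\le\frac{25}7L^2\,\E\|w_j-u\|^2\le8L^2(P+W).
\end{align*}

The function $\xi\mapsto\|\xi-z^*\|^2-\|\xi-u\|^2$ is affine with gradient $2(u-z^*)$. Evaluate it at $z^+=(1-\beta)z+\beta\bar\phi-\eta(\bar v+d)$, and use $z^+-u=-\eta d$:
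\begin{align*}
X^+-\eta^2\|d\|^2=(1-\beta)(X-Q)+\beta(Y-P)-2\eta\ip{\bar v+d}{u-z^*}.
\end{align*}
Strong monotonicity and $8\eta^2L^2\le\beta/4$ yield
\begin{align*}
\E X^+\le(1-\beta)(X-Q)+\beta(Y-P)+\frac\beta4(P+W)-2\eta\mu U .
\end{align*}
For the table we have $\|w_j^+-z\|^2\le\frac18\|w_j-u\|^2+2Q$. Therefore
\begin{align*}
\E Y^+=Y+\frac{X-Y}n,\qquad\E W^+\le W+\frac1n\left(-W+\frac{P+W}4+2Q\right).
\end{align*}

Let $T=X+(Y+W)/4$. Since $\beta=1/(4n)$, adding these bounds gives
\begin{align*}
\E T^+&\le T-(1-3\beta)Q-\frac\beta2(P+W)-2\eta\mu U\\
&\le T-\frac Q4-\frac{P+W}{8n}-\frac{U}{6\kappa\sqrt n}.
\end{align*}
From $X\le2(U+Q)$ and $Y\le2(U+P)$ we get $T\le2Q+\frac12(P+W)+\frac52U$. Thus $\E T^+\le\big(1-1/(8n+15\kappa\sqrt n)\big)T$. Initially $T=\frac54\|z^0-z^*\|^2$, and always $X\le T$.
\end{proof}

\section{A Reduction for Quadratic Problems}

All three lower bounds use one reduction from arbitrary algorithms to subspaces. It is in the spirit of the block Krylov reduction of Chewi et al.~\cite{chewi}. We prove the version that we need.

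A \emph{template} consists of a finite-dimensional Euclidean space $E$, a vector $b\in E$, and linear maps $A_i=P_i+M_i$ on $E$. Here $P_i\succeq\mu I$ is symmetric and $M_i$ is skew-symmetric. Put $A=\frac1n\sum_iA_i$ and $u^*=A^{-1}b$. The template defines a saddle point problem with $z^0=0$ and
\begin{align*}
f_i(x,y)=\tfrac12\ip x{P_ix}-\tfrac12\ip y{P_iy}+\ip x{M_iy}-\ip b{x-y}.
\end{align*}
The sum and the difference of the two blocks of $g_i(x,y)$ are $A_i(x+y)-2b$ and $A_i^\top(x-y)$. So Assumption~\ref{a:sc} holds, $g_i$ is $\|A_i\|$-Lipschitz, and
\begin{align}
z^*=(u^*,u^*),\qquad g_i^0=-(b,b),\qquad\|g_i^0-g_i^*\|^2=2\|A_iu^*\|^2.\label{temp}
\end{align}
With $C=(I+\gamma A_i)^{-1}$, the point $(x,y)=J_i^\gamma(p)$ is determined by
\begin{align}
x+y=C(p_x+p_y+2\gamma b),\qquad x-y=C^\top(p_x-p_y).\label{two}
\end{align}
If all $M_i$ vanish, the template also defines the minimization problem with $f_i(x)=\frac12\ip x{A_ix}-\ip bx$. Its solution is $u^*$, and its oracle is $p\mapsto C(p+\gamma b)$.

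A \emph{copy} of the template has the maps $U(A_i\otimes I_N)U^\top$ and the vector $U(b\otimes e)$, where $e\in\R^N$ is a unit vector and $U$ is orthogonal on $E\otimes\R^N$. Copies have the same problem constants as the template. For a sequence of calls $\pi=((i_t,\gamma_t))_t$, define
\begin{align*}
V_0=\operatorname{span}\{b\},\qquad V_t=V_{t-1}+C_tV_{t-1}+C_t^\top V_{t-1},\qquad C_t=(I+\gamma_tA_{i_t})^{-1}.
\end{align*}
Let $V(\pi)$ be the last of these spaces.

\begin{lem}\label{l:red}
Let $\mathcal S$ be a set of call sequences of length at most $m$, with $\dist(u^*,V(\pi))^2\ge\Gamma$ for all $\pi\in\mathcal S$. Suppose that, on every copy, the call sequence of an algorithm lies in $\mathcal S$ with probability at least $1/2$. Then its expected squared error is at least $\Gamma/4$ on some copy.
\end{lem}

\begin{proof}
Take $N=4(2m+1)\dim E$, and draw $U$ from Haar measure. Let $\hat u=(\hat x+\hat y)/2$ for saddle point problems, and $\hat u=\hat x$ for minimization. In both cases the squared error is at least $\|U^\top\hat u-u^*\otimes e\|^2$.

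We simulate up to $m$ calls while revealing $U$ one product at a time. First reveal $U(b\otimes e)$, which determines the initial data. By~\eqref{two}, a call is answered by revealing $U^\top v$ for at most two vectors $v$, applying $C_t\otimes I$ or $C_t^\top\otimes I$, and revealing the images of the results under $U$. If the algorithm stops, reveal $U^\top\hat u$.

At each stage, $U$ is known on a subspace $\mathcal W$. Conditionally on the past, its restriction to $\mathcal W^\perp$ is a uniformly distributed isometry onto $(U\mathcal W)^\perp$. This follows by induction from the invariance of Haar measure, since each vector to be multiplied is determined by the past and the algorithm's own randomness.

Hence a newly revealed $U^\top v$ is a vector of $\mathcal W$ plus a multiple of a conditionally uniform unit vector of $\mathcal W^\perp$. Scale this unit vector by an independent radius, distributed as the norm of a standard Gaussian vector of $\mathcal W^\perp$, and add an independent standard Gaussian vector of $\mathcal W$. The result is a standard Gaussian vector $\xi$, independent of the past, with
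\[U^\top v\in\mathcal W+\R\xi.\]
If the multiple is zero, draw $\xi$ independently instead. After padding with further independent draws, we have exactly $2m+1$ independent Gaussian vectors.

View these vectors as $\dim E\times N$ matrices, and let $F\subseteq\R^N$ be the span of all their rows. The law of $F$ is rotation invariant and $\dim F\le N/4$. So the orthogonal projection $\Pi_F$ satisfies $\E\|\Pi_Fe\|^2\le1/4$. The space $E\otimes F$ contains every $\xi$, and it is invariant under $C_t\otimes I$ and $C_t^\top\otimes I$. By induction, $\mathcal W\subseteq V_t\otimes e+E\otimes F$ after $t$ calls.

On the event $\pi\in\mathcal S$, we therefore have $U^\top\hat u\in v\otimes e+E\otimes F$ for some $v\in V(\pi)$. Projecting onto $E\otimes F^\perp$ gives
\[\|U^\top\hat u-u^*\otimes e\|^2\ge\|v-u^*\|^2\big(1-\|\Pi_Fe\|^2\big)\ge\Gamma\big(1-\|\Pi_Fe\|^2\big).\]
The expected squared error is thus at least $\Gamma(1/2-1/4)$ on average over $U$, and hence for some $U$.
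\end{proof}

For a $\gamma$-algorithm with budget $K$, Markov's inequality lets us take $\mathcal S$ to be all sequences of at most $2K$ calls with step $\gamma$.

We also use the standard convergence of finite sections (C\'ea's lemma). If $A$ is bounded on $\ell_2$ and $\ip{Ac}c\ge\mu'\|c\|^2$ for some $\mu'>0$, then the solutions of the leading finite sections of $Ac=b$ converge in norm to $A^{-1}b$.

\section{Proof of Theorem~\ref{t:low}}

Put $\alpha=\mu+1/\gamma$. Then $L-\mu=\alpha(\chi-1)$, and the resolvent of $\mu I+M$ at step $\gamma$ is a multiple of $(\alpha I+M)^{-1}$. We first build a link that is strong but slow to cross.

\begin{lem}\label{l:link}
There exist an integer $\ell\ge\chi/9$, a number $\tau\ge(L-\mu)/8$, a Euclidean space $G$ with orthonormal vectors $e,e'$, skew-symmetric maps $M,M'$ on $G$ of norm at most $L-\mu$, and subspaces $G_0\subseteq\dots\subseteq G_\ell=G$ such that:
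\begin{enumerate}
\item[(i)] $(M+M')e=2\tau e'$ and $(M+M')e'=-2\tau e$;
\item[(ii)] $e\in G_0$ and $e'\perp G_{\ell-1}$;
\item[(iii)] $(\alpha I\pm M)^{-1}$ and $(\alpha I\pm M')^{-1}$ map $G_t$ into $G_{t+1}$ for $t<\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\chi<5$, take $\ell=1$, $G=\R^2$, $G_0=\R e$, $\tau=L-\mu$ and $M=M'=\tau(e'e^\top-ee'^\top)$.

Otherwise let $\ell=\lfloor(\chi-1)/4\rfloor\ge1$, so that $4\ell\le\chi-1\le8\ell$. Let $G=\R^{4\ell}$, and let $S$ be the matrix with entries $S_{ab}=\operatorname{sign}(a-b)$. Let $e$ and $e'$ be the normalized indicator vectors of $\{1,\dots,\ell\}$ and $\{2\ell+1,\dots,3\ell\}$. Define
\[M=\alpha S,\qquad D=2(ee^\top+e'e'^\top)-I,\qquad M'=DMD,\qquad\tau=\alpha\ell.\]
Since $D$ is a reflection, both maps are skew-symmetric with norm at most $4\ell\alpha\le L-\mu$. Also $\tau\ge(L-\mu)/8$.

On the span of $e$ and $e'$ we have $M+M'=(I+D)M$, and $(I+D)/2$ is the projection onto this span. Since $\ip{e'}{Se}=\ell$ and $S$ is skew-symmetric, (i) follows.

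The standard basis vectors $\mathbf 1_b$ satisfy
\[(I+S)(\mathbf 1_b-\mathbf 1_{b+1})=2\cdot\mathbf 1_b\quad(b<4\ell),\qquad(I+S)(\mathbf 1_{4\ell}+\mathbf 1_1)=2\cdot\mathbf 1_{4\ell}.\]
So $(I+S)^{-1}$ and its transpose $(I-S)^{-1}$ enlarge a support by at most one step along the cycle $\mathbb Z_{4\ell}$. For $t<\ell$, let $G_t$ consist of the vectors supported within cyclic distance $t$ of $\{1,\dots,\ell\}$. This space contains $e$ and is orthogonal to $e'$, so $D$ preserves it. This proves (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
\emph{The template.} Let $q=\lfloor n/2\rfloor$, so that $q-1\ge n/5$. Take a rooted tree of depth $h$ in which every internal node has $q-1$ children. Color its edges with $q$ colors so that edges sharing a node have different colors.

The space $E$ has one unit vector for each node. Each edge carries a copy of $G$, in which $e$ is identified with the parent's vector and $e'$ with the child's vector. We call the orthogonal complement of $\{e,e'\}$ in this copy the \emph{private space} of the edge. All node vectors and private spaces are mutually orthogonal, and together they span $E$.

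The copies of $G$ on edges of one color $c$ are mutually orthogonal. Let $A_{2c-1}-\mu I$ act as $M$ on each of them, and let $A_{2c}-\mu I$ act as $M'$. Both vanish on the orthogonal complement. If $n$ is odd, put $A_n=\mu I$. Then $\|A_i\|\le L$ for all $i$. Let $b$ be the vector of the root.

\emph{The solution.} Let $\xi_k$ be the normalized sum of the node vectors at depth $k$, with $\xi_{-1}=\xi_{h+1}=0$. By (i),
\[A\xi_k=\mu\xi_k+s(\xi_{k+1}-\xi_{k-1}),\qquad s=\frac{2\tau\sqrt{q-1}}n\ge\frac{L-\mu}{9\sqrt n}.\]
Hence $u^*=\sum_ku_k\xi_k$, where $(u_k)$ solves a tridiagonal system. The corresponding infinite system is solved by a multiple of $((-r)^k)_{k\ge0}$, where $r\in(0,1)$ satisfies $1/r-r=\mu/s$. In particular,
\begin{align}
\frac1r\le1+\frac{9\sqrt n}{\kappa-1}.\label{ratio}
\end{align}
Put $k_0=\lceil500K/(n\chi)\rceil$. By convergence of finite sections, we can choose $h$ so large that
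\begin{align}
\sum_{k\ge k_0}u_k^2\ge\frac12r^{2k_0}\|u^*\|^2.\label{tail}
\end{align}

\emph{What the calls can reach.} Fix a sequence $\pi$ of at most $2K$ calls. Calls to components $2c-1$ and $2c$ are said to have color $c$. Initially only the root is \emph{open}. After a node opens, each edge to one of its children counts the later calls of its own color, up to $\ell$. The child opens when the count reaches $\ell$.

Let $\hat V_t$ be the span, after $t$ calls, of the open node vectors and of the spaces $G_a$ on edges with an open parent, where $a$ is the count of the edge. By (ii), $\hat V_t$ is spanned by open node vectors and by private vectors in these spaces $G_a$. In particular, it is orthogonal to the vector of every closed node.

We claim that $V_t\subseteq\hat V_t$, and argue by induction. Consider a call of color $c$. Its resolvent and the transpose act as scalars on private vectors of other colors, and on the vectors of nodes that meet no edge of color $c$. Every other spanning vector lies in the current space $G_a$ of an edge of color $c$ with an open parent. By (iii), its images lie in $G_{\min\{a+1,\ell\}}$. A call to the extra component for odd $n$ acts as a scalar. This proves the claim.

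\emph{Counting open nodes.} Mark every $\ell$-th call of each color, so that at most $2K/\ell$ calls are marked. Consider the path to an open node at depth $k$. Each of its edges used $\ell$ consecutive calls of its color, one of which is marked, and the edges used disjoint successive time intervals. These $k$ marked calls, read in time order, spell the colors of the path. They therefore determine the node. So the fraction of open nodes at any depth $k\ge k_0$ is at most
\[\binom{\lfloor2K/\ell\rfloor}k(q-1)^{-k}\le\left(\frac{2\mathrm eK}{k\ell(q-1)}\right)^k\le\left(\frac{90\,\mathrm eK}{kn\chi}\right)^k\le\frac12 .\]

All nodes of one depth have the same coefficient in $u^*$. By~\eqref{tail} and~\eqref{temp},
\[\dist(u^*,V(\pi))^2\ge\frac14r^{2k_0}\|u^*\|^2=\frac18r^{2k_0}\|z^0-z^*\|^2.\]
Lemma~\ref{l:red} and~\eqref{ratio} complete the proof.
\end{proof}

\section{Proof of Lemma~\ref{l:conv}}
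\begin{proof}
The function $\lambda$ is increasing. In the first branch, $\lambda(\gamma)=\theta\lambda(\eta_k)$, and so
\[\tilde a+\lambda(\eta_k)\tilde s=\frac{a+\lambda(\gamma)s-(1-\theta)a_j}\theta=c.\]
In the second branch, $\lambda(\eta_k)=\theta\lambda(\gamma)$, and so
\[\tilde a+\lambda(\eta_k)\tilde s=a+\lambda(\gamma)s-(1-\theta)\lambda(\gamma)s_j=c.\]
The first claim now follows from~\eqref{lam}.

Write $d_x=x^{k+1}-x^*$, $d_h=h_j^+-g_j^*$, $d_a=\tilde a-a_j^*$ and $d_s=\tilde s-s_j^*$ for the four differences. By linearity of $\Psi$, we have $d_h=\mu d_x+d_s$ and $d_x=d_a+\delta d_s$. Hence
\begin{align}
\ip{d_h}{d_x}=\mu\|d_x\|^2+\delta\|d_s\|^2+\ip{d_s}{d_a}.\label{split}
\end{align}
For finite $L$, the Cauchy--Schwarz inequality gives $\|d_h\|^2\le L(\mu\|d_x\|^2+\delta\|d_s\|^2)$. So the first two terms of~\eqref{split} together are at least the maximum in the statement.

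It remains to bound $\ip{d_s}{d_a}$. In the first branch, regard $D_j$ as a convex function of its argument $a_j$. It vanishes at $a_j^*$, and it has the subgradient $d_s=s-s_j^*$ at $a$. Therefore
\[\ip{d_s}{d_a}=\ip{d_s}{a-a_j^*}+\left(\frac1\theta-1\right)\ip{d_s}{a-a_j}\ge D_j^++\left(\frac1\theta-1\right)(D_j^+-D_j),\]
which is the required term. The second branch is identical after exchanging $a$ with $s$ and $\psi_j$ with $\psi_j^*$.
\end{proof}

We record two further facts about $\mathcal D=\sum_iD_i$. Only the $j$-th term changes in an iteration, so
\begin{align}
\E\big[D_j^+-(1-\theta)D_j\big]=\E\mathcal D^+-(1-\theta/n)\mathcal D.\label{Dstep}
\end{align}
Convexity gives $D_i\le\ip{s_i-s_i^*}{a_i-a_i^*}$ in both cases. Identity~\eqref{split}, applied to the initial graph points, then yields
\begin{align}
\mathcal D^0\le\sum_i\ip{g_i^0-g_i^*}{x^0-x^*}.\label{Dzero}
\end{align}

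\section{Proof of Theorem~\ref{t:min}}
\begin{proof}[Proof of (a)]
Let $Q=M/n=\max\{\sqrt\chi,\sqrt{\kappa/n}\}$ and $\eta=Q/L$. Then $1\le Q\le\sqrt\kappa$, and so $\chi(\eta)=(1+Q)/(1+Q/\kappa)$ lies in $[Q,2Q]$. Since $\lambda(\cdot)=\chi(\cdot)/(L-\mu)$ and $1\le\chi(\gamma)\le Q^2$, we get $\theta\ge1/(2Q)$. Also $1/(nQ)\le\eta\mu\le1$.

Insert Lemma~\ref{l:conv} into Lemma~\ref{l:step}, and bound the maximum below by the mean of its two arguments. Define
\[T=(1+\eta\mu)X+\left(\eta^2+\frac\eta L\right)H+\frac{2\eta}\theta\mathcal D.\]
Using~\eqref{table} and~\eqref{Dstep}, we obtain
\begin{align*}
\E T^+&\le X+\left(\eta^2+\frac\eta L-\frac\eta{nL}\right)H+\frac{2\eta}\theta\left(1-\frac\theta n\right)\mathcal D\\
&\le\left(1-\min\left\{\frac{\eta\mu}{1+\eta\mu},\ \frac1{n(1+Q)},\ \frac\theta n\right\}\right)T\le\left(1-\frac1{2M}\right)T .
\end{align*}
Finally $H^0\le nL^2X^0$, and $\mathcal D^0\le nLX^0$ by~\eqref{Dzero}. Hence $T^0\le(2+2nQ^2+4nQ^2)X^0\le8n\kappa X^0$.
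\end{proof}

\begin{proof}[Proof of (b)]
Let $\Delta$ be the $h\times h$ matrix of the quadratic form $\sum_{k=0}^h(x_k-x_{k+1})^2$, with $x_0=x_{h+1}=0$. It is tridiagonal, and $0\preceq\Delta\preceq4I$. For $0<\varrho\le8$, the vector $(\Delta+\varrho I)^{-1}\mathbf 1_1$ tends to $\xi=(r,r^2,\dots)$ as $h\to\infty$, where $r\in(0,1)$ and $r+1/r=2+\varrho$. Here $r\ge1/10$ and $\log(1/r)\le\sqrt\varrho$.

We use two templates. Each consists of $N$ orthogonal blocks $\R^h$, with $b=\mathbf 1_1$ in every block.

\emph{First template.} This is the classical chain, split as in~\cite{ws}. Let $N=\lfloor n/2\rfloor$, and write $\Delta=\Delta_0+\Delta_1$ according to the parity of $k$. On block $c$, put $A_{2c-1}=\mu I+\frac{L-\mu}2\Delta_0$ and $A_{2c}=\mu I+\frac{L-\mu}2\Delta_1$. All other components equal $\mu I$ there. The matrices $\Delta_0$ and $\Delta_1$ have norm at most $2$, and they are block diagonal with blocks of size at most two. So all resolvents are tridiagonal. Each block of $u^*$ is proportional to $(\Delta+\varrho I)^{-1}\mathbf 1_1$ with $\varrho=2n/(\kappa-1)\le8$. Thus $\sqrt\varrho/N=O(1/\sqrt{n\kappa})$.

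\emph{Second template.} Suppose that $\chi\ge2$, so that $\gamma L\ge1$. Let $N=n$ and
\[C=\frac1{1+\gamma L}\left(I+\frac{\chi-1}4\Delta\right).\]
On block $i$, put $A_i=(C^{-1}-I)/\gamma$. Its spectrum lies in $[\mu,L]$, and its resolvent is the tridiagonal matrix $C$. All other components equal $LI$ there. Let $\zeta=(n-1)\gamma L-1$, which is at least $1+\gamma L$. On each block,
\[n\gamma\,CA=I+\zeta C=\varsigma(\Delta+\varrho I),\]
where
\[\varsigma=\frac{\zeta(\chi-1)}{4(1+\gamma L)}\le\frac{n\kappa}4,\qquad\varrho=\frac4{\chi-1}\left(1+\frac{1+\gamma L}\zeta\right)\le\frac8{\chi-1}.\]
Since $\zeta(I+\zeta C)^{-1}C=I-(I+\zeta C)^{-1}$, each block of $u^*$ is proportional to $(\Delta+\varrho I)^{-1}\mathbf 1_1-\varsigma\mathbf 1_1$. Here $\sqrt\varrho/N=O(1/(n\sqrt\chi))$.

\emph{Conclusion.} In either template, a call extends the support by at most one coordinate, in at most one block. After at most $2K$ calls, block $c$ of $V(\pi)$ is supported on its first $k_c+1$ coordinates, with $\sum_ck_c\le2K$. Set $\varsigma=0$ for the first template. The part of $\xi-\varsigma\mathbf 1_1$ beyond coordinate $k_c+1$ has squared norm $r^{2k_c+2}\|\xi\|^2$. Also $\|\xi-\varsigma\mathbf 1_1\|\le3n\kappa\|\xi\|$, because $\|\xi\|\ge1/10$. For large $h$, Jensen's inequality therefore gives
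\[\frac{\dist(u^*,V(\pi))^2}{\|u^*\|^2}\ge\frac{r^{2+4K/N}}{18n^2\kappa^2}\ge\frac{\exp(-4K\sqrt\varrho/N)}{1800\,n^2\kappa^2}.\]
Apply Lemma~\ref{l:red} to the better template. If $\chi<2$, then $M\le\sqrt{2n\kappa}$ because $\kappa\ge n$, and the first template suffices.
\end{proof}

\section{Proof of Theorem~\ref{t:ns}}
\begin{proof}[Proof of (a)]
Put $t_k=1/\gamma_k\ge\mu$. Lemmas~\ref{l:mono} and~\ref{l:step} give
\[(t_k^2+2\mu t_k)\,\E X^{k+1}+\E H^{k+1}\le t_k^2\,\E X^k+\E H^k.\]
Since $t_{k+1}^2\le(t_k+\mu/3)^2\le t_k^2+\mu t_k$, summation yields
\[\mu\sum_{k<K}t_k\,\E X^{k+1}\le t_0^2R^2+nB^2.\]
Conclude with Jensen's inequality and $\Lambda\le2\sum_{k<K}t_k$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $N=\lfloor n/2\rfloor\ge n/3$, $m=n\mu$ and $\Omega=\sqrt{24\mu\Lambda}\ge m$. Write $\alpha_t=\mu+1/\gamma_t$. Let $\mathcal S$ be the set of call sequences with $\sum_t\alpha_t\le2\Lambda$. They have length at most $2\Lambda/\mu$. By Markov's inequality, the algorithm produces one of them with probability at least $1/2$.

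\emph{A continuous template.} Let $\rho$ be the finite measure $d\omega/(\omega^2+\Omega^2)$ on $\R$. Take $N$ orthogonal blocks $L^2(\rho;\mathbb C)$, viewed as real inner product spaces. On block $c$, let $A_{2c-1}$ multiply by $\mu+\im\omega$, and let $A_{2c}$ multiply by $\mu-\im\Omega$. All other components multiply by $\mu$. Let $b$ be the constant $1/n$ on each block. Then each block of $u^*$ equals
\[k(\omega)=\frac1{\im(\omega-\zeta)},\qquad\zeta=\Omega+\im m.\]
Put $\sigma^2=\pi/(m\Omega^2)$. Since $\Omega^2\|k\|^2+\|\omega k\|^2=\int|k|^2d\omega=\pi/m$, we have
\begin{align}
\|k\|^2<\sigma^2,\qquad\|\omega k\|^2<\Omega^2\sigma^2.\label{norms}
\end{align}

Fix a sequence in $\mathcal S$, and let $V$ be its final space. Let $I_c$ be the set of its calls to component $2c-1$. On block $c$, their resolvents and transposes multiply by constant multiples of $1/(\alpha_t\pm\im\omega)$. All other calls multiply by constants. So block $c$ of any vector in $V$ has the form
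\begin{align}
v(\omega)=\frac{p(\omega)}{\prod_{t\in I_c}(\omega^2+\alpha_t^2)},\qquad p\in\mathbb C[\omega],\quad\deg p\le2|I_c|.\label{rat}
\end{align}

\emph{Distance to the solution.} As in classical rational approximation~\cite{walsh}, we test against a Blaschke product. Define
\[\mathcal B(\omega)=\prod_{t\in I_c}\frac{\omega-\im\alpha_t}{\omega+\im\alpha_t},\qquad\varphi(\omega)=\frac{\mathcal B(\omega)}{(\omega+\im\Omega)(\omega-\bar\zeta)}.\]
The function $v\varphi$ has no pole in the closed upper half-plane and is $O(|\omega|^{-2})$. Its integral over $\R$ therefore vanishes. The only pole of $k\varphi$ in that half-plane is $\zeta$, so $\int(k-v)\varphi\,d\omega=2\pi\varphi(\zeta)$.

On the real line $|\mathcal B|=1$, and hence $\int|\varphi|^2(\omega^2+\Omega^2)\,d\omega=\pi/m$. The Cauchy--Schwarz inequality gives
\[\|k-v\|^2\ge\frac m\pi\,|2\pi\varphi(\zeta)|^2=\frac{\pi|\mathcal B(\zeta)|^2}{m|\zeta+\im\Omega|^2}\ge\frac{\sigma^2}5|\mathcal B(\zeta)|^2.\]
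Moreover,
\[|\mathcal B(\zeta)|^{-2}=\prod_{t\in I_c}\left(1+\frac{4m\alpha_t}{\Omega^2+(m-\alpha_t)^2}\right)\le\exp\left(\frac{4m}{\Omega^2}\sum_{t\in I_c}\alpha_t\right).\]
Sum over the blocks and apply Jensen's inequality. The squared distance from $u^*$ to the vectors with blocks of the form~\eqref{rat} is at least
\begin{align}
\frac{N\sigma^2}5\exp\left(-\frac{8m\Lambda}{N\Omega^2}\right)\ge\frac{N\sigma^2}{5\mathrm e}>\frac{N\sigma^2}{14}.\label{far}
\end{align}

\emph{Passing to finite dimension.} Approximate $\rho$ weakly by finitely supported measures on $\R$. Fix $|I_c|$, and consider $k$, $\omega k$ and the basis functions $\omega^a/\prod_t(\omega^2+\alpha_t^2)$ of~\eqref{rat}. They are jointly continuous in $\omega\in\R\cup\{\infty\}$ and $(\alpha_t)\in[\mu,2\Lambda]^{|I_c|}$, and both sets are compact. So their inner products converge uniformly in $(\alpha_t)$. The limiting Gram matrix of the basis is continuous in $(\alpha_t)$ and nonsingular. Hence the distance from $k$ to the space~\eqref{rat} also converges uniformly. Only finitely many values of $|I_c|$ occur. Therefore some finitely supported measure preserves~\eqref{norms}, and preserves the bound $N\sigma^2/14$ of~\eqref{far} for all sequences in $\mathcal S$. This gives a finite-dimensional template.

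\emph{Scaling.} Multiply $b$ by $\beta>0$, and put $\Sigma^2=2N\beta^2\sigma^2$. Each $A_i-\mu I$ is skew-symmetric and acts on at most one block. So~\eqref{temp} and~\eqref{norms} give
\[\|z^0-z^*\|^2\le\Sigma^2,\qquad\|g_i^0-g_i^*\|^2\le\left(\mu^2+\frac{\Omega^2}N\right)\Sigma^2\le\frac{4\Omega^2\Sigma^2}n.\]
Assumption~\ref{a:ns} holds if we choose $\beta$ so that $\Sigma^2=\min\{R^2,\,nB^2/(96\mu\Lambda)\}$. Lemma~\ref{l:red} with $\Gamma=\Sigma^2/28$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{t:nsmin}}
\begin{proof}
Put $t_k=1/\eta_k\ge\mu$ and $\alpha=\mu+1/\gamma$. Algorithm~\ref{alg:2} always takes its second branch, with $\theta=\alpha/(\mu+t_k)$. Let $\omega_k=2t_k/\theta=2t_k(t_k+\mu)/\alpha$. Lemmas~\ref{l:step} and~\ref{l:conv}, together with~\eqref{Dstep}, give
\begin{align*}
\E\left[(t_k^2+2\mu t_k)X^{k+1}+H^{k+1}+\omega_k\mathcal D^{k+1}\right]\le\E\left[t_k^2X^k+H^k+\left(\omega_k-\frac{2t_k}n\right)\mathcal D^k\right].
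\end{align*}
The increments $t_{k+1}-t_k=\nu/\gamma$ are at most $\mu/3$, so $t_{k+1}^2\le t_k^2+2\mu t_k$. For $k\ge1$, using $\gamma\alpha\ge1$,
\[\omega_k-\omega_{k-1}=\frac{2\nu}{\gamma\alpha}(t_k+t_{k-1}+\mu)\le6\nu t_k\le\frac{2t_k}n.\]
The inequalities therefore telescope:
\[t_K^2\,\E X^K\le t_0^2X^0+H^0+\omega_0\mathcal D^0\le\frac{R^2}{\gamma^2}+nB^2+\frac{2nBR}\gamma.\]
The last step uses $\omega_0=2/\gamma$ and~\eqref{Dzero}. Dividing by $t_K^2=(1+\nu K)^2/\gamma^2$ gives the result.
\end{proof}

\end{document}
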